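\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand\E{{\mathbb E}}
\renewcommand\Pr{{\mathbb P}}
\newcommand\R{{\mathbb R}}
\newcommand\En{{\mathcal E}}
\newcommand\ee{{\mathbf e}}
\newcommand\cc{{\mathbf c}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[A vector-valued Harper inequality]{A vector-valued Harper inequality beyond a fixed number of standard deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $F$ map $\{-1,1\}^n$ to a Hilbert space and be $1$-Lipschitz for the $\ell_1$ distance, and let $R_n$ be the simple random walk. We prove that if $x$ is a possible value of $R_n$ with $x\ge C_0\sqrt n$, where $C_0$ is an absolute constant, then $\Pr(\|F-\cc\|\ge x)\le\Pr(|R_n|\ge x)$ for a suitable centre $\cc$. For odd $F$ one may take $\cc=0$, and this bound is attained. In this range, the concentration given by Harper's theorem for real functions therefore holds in every dimension with no loss of a constant factor.
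\end{abstract}

\maketitle

\section{Introduction}

Let $\xi=(\xi_1,\dots,\xi_n)$ be uniform on $\{-1,1\}^n$ and put $R=R_n=\xi_1+\dots+\xi_n$. We call the possible values $-n,-n+2,\dots,n$ of $R$ \emph{levels}. A map $F$ from the cube to a real Hilbert space $H$ is \emph{$1$-Lipschitz} if changing one coordinate moves $F$ by at most $2$. We identify $F$ with the random vector $F(\xi)$.

For $H=\R$, Harper's isoperimetric theorem \cite{Harper} shows that $R$ is the least concentrated such function. Dzindzalieta, Ju\v{s}kevi\v{c}ius and \v{S}ileikis \cite{DJS} gave exact tail bounds for real symmetric sums and odd Lipschitz functions. For general $H$, dimension-free bounds follow by applying vector martingale inequalities \cite{KS,Pinelis} to the Doob martingale of $F$. The recent results of Ju\v{s}kevi\v{c}ius and \v{S}ileikis \cite{JS} give, for $0\le x\le n$,
\begin{equation}\label{eq:JS}
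\Pr(\|F-\E F\|\ge x)\le\min\Big\{\frac{2e^3}{9}\Pr(\sqrt n\,|G|\ge x),\ 2e^{-nI(x/n)}\Big\}.
\end{equation}
Here $G$ is standard normal and $I(u)=\sum_{q\ge1}u^{2q}/(2q(2q-1))$ is the rate function of $R$. Both terms on the right stand in for the tail of $|R|$. We obtain that tail itself, once $x$ exceeds a fixed number of standard deviations.

\begin{theorem}\label{thm:general}
There is an absolute constant $C_0$ with the following property. For every $1$-Lipschitz $F:\{-1,1\}^n\to H$ and every level $x\ge C_0\sqrt n$ there is $\cc\in H$ with $\|\cc-\E F\|\le\sqrt n$ and
\[
\Pr(\|F-\cc\|\ge x)<\Pr(|R_n|\ge x).
\]
\end{theorem}

The radius $x$ on the left cannot be replaced by $x-1$, even for $F=R_n$, because an open interval of length $2x-2$ contains at most $x-1$ levels. For odd maps, that is, those with $F(-\omega)=-F(\omega)$, we determine the worst case exactly.

\begin{theorem}\label{thm:odd}
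If $F:\{-1,1\}^n\to H$ is odd and $1$-Lipschitz and $x\ge C_0\sqrt n$ is a level, then
\[
\Pr(\|F\|\ge x)\le\Pr(|R_n|\ge x).
\]
If equality holds, then there are $z\in\{-1,1\}^n$ and a unit vector $\ee$ such that $F(\omega)=\ip z\omega\ee$ whenever $|\ip z\omega|\le x$.
\end{theorem}

This has a geometric meaning. Place the vertices of the $n$-cube at points $\Phi(\omega)\in H$ so that all edges have length at most $1$. Enflo's inequality \cite{Enflo} says that the $2^{n-1}$ main diagonals have mean square length at most $n$. Theorem~\ref{thm:odd}, applied to $\Phi(\omega)-\Phi(-\omega)$, says that if $n-2j\ge C_0\sqrt n$, then at most
\[
\binom n0+\binom n1+\dots+\binom nj
\]
diagonals have length at least $n-2j$. Flattening the cube onto a line attains this number.

The central limit theorem turns both theorems into a Gaussian statement.

\begin{corollary}\label{cor:gauss}
Let $a_i>0$ with $\sum_{i\le d}a_i^2=1$, and let $\Phi:\R^d\to H$ satisfy $\|\Phi(y)-\Phi(y')\|\le\sum_i a_i|y_i-y_i'|$. Let $Y$ be standard normal in $\R^d$. For every $t\ge C_0$ there is $\cc\in H$ with
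\[
\Pr(\|\Phi(Y)-\cc\|>t)\le\Pr(|G|>t).
\]
If $\Phi$ is odd, one may take $\cc=0$.
\end{corollary}

This is sharp for $\Phi(y)=\sum a_iy_i$. For linear $\Phi$ it is due to Sz\'ekely and Bakirov \cite{SB}, with the optimal range $t\ge1.2395\ldots$ For nonlinear maps into $\R^k$, Gromov's waist theorem \cite{Gromov} gives the tail of a $k$-dimensional Gaussian vector, under the weaker Euclidean Lipschitz condition. We have not computed $C_0$, and we do not determine the worst case at thresholds between levels.

Section~2 explains the hypotheses and outlines the argument. Section~3 proves a rigidity theorem, from which the stated results are derived in Section~4.

\section{Obstacles in higher dimensions}

The constant $1$ cannot come from a bound valid for all martingales with unit steps. The walk stopped at $\pm x$ already has a larger tail than $R_n$; see \cite{Dz} for the real martingale problem. Three more examples explain the form of our statements.

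\emph{The threshold must be large.} Let $F\in\R^2$ consist of the sums of the two halves of the coordinates. For $x\sim t\sqrt n$ its tail tends to $e^{-t^2}$, which exceeds $\Pr(|G|\ge t)$ at $t=1.2$.

\emph{The centre cannot always be the mean.} Fix $t>0$, and let $x\sim t\sqrt n$ be a level with $n$ large. There is $y\ge x$ for which $F=\min(R+2,y)$ has mean zero. Then $\Pr(|F|\ge x)=\Pr(R\ge x-2)+\Pr(R\ge x+2)>\Pr(|R|\ge x)$.

\emph{The norm matters.} The odd map $(R_{n-1}+\xi_n,R_{n-1}-\xi_n)$ is $1$-Lipschitz into $\ell_\infty^2$. Its norm $|R_{n-1}|+1$ violates the bound of Theorem~\ref{thm:odd} at every level $x\ge2$.

On the line, the events $F\ge x$ and $F\le-x$ are far apart, and Harper's theorem applies to each. In higher dimensions the complement of a ball is connected, and the cost of cutting it in two must be paid for. A related difficulty occurs in isoperimetric problems for symmetric sets \cite{BJ,EL}.

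We cut twice. The comparison inequality of \cite{JS} first shows that a map with a heavy tail is close to a linear map of rank one. Cutting the \emph{target} by a hyperplane then makes this distance exponentially small in $x^2/n$. With this information we can cut the \emph{cube} along its equator, at a cost negligible compared with the defect of $F$ on the slab $|R|\le x$. A second-order expansion finally shows that this defect is zero.

\section{Rigidity of Lipschitz maps with a heavy tail}

Write $T(y)=\Pr(R\ge y)$. Our main technical result is the following.

\begin{theorem}\label{thm:rigid}
There is an absolute constant $C_0\ge2$ with the following property. Let $F$ be $1$-Lipschitz with $\E F=0$, and let $x\ge C_0\sqrt n$ be a level. Suppose that
\begin{equation}\label{eq:heavy}
\Pr(\|F-\cc\|\ge x)\ge2T(x)
\end{equation}
holds either \textup{(i)} for all $\cc$ with $\|\cc\|\le\sqrt n$, or \textup{(ii)} for $\cc=0$, with $F$ odd. Then there are $z\in\{-1,1\}^n$, a unit vector $\ee$ and a point $\cc_0$ with $\|\cc_0\|\le\sqrt n/2$ such that
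\[
F(\omega)=\cc_0+\ip z\omega\ee\qquad\text{whenever }|\ip z\omega|\le x.
\]
\end{theorem}

Its proof closes the section. We may assume that $H$ is finite-dimensional. The letters $c,C$ denote positive constants, which are absolute unless a subscript indicates otherwise.

Write $f=\E_if+\xi_i\partial_if$, where $\E_if$ and $\partial_if$ do not depend on $\xi_i$. Then $F$ is $1$-Lipschitz exactly when $\|\partial_iF\|\le1$ for all $i$. We have $\partial_i(fg)=\partial_if\,\E_ig+\E_if\,\partial_ig$. In terms of the Walsh expansion,
\begin{equation}\label{eq:energy}
\En(f):=\sum_i\E\|\partial_if\|^2=\sum_S|S|\,\|\hat f(S)\|^2\ge\E\|f-\E f\|^2.
\end{equation}
By the \emph{random chain} we mean the path $(\xi^{k})_k$ that starts at $(-1,\dots,-1)$ and switches the coordinates in a uniformly random order. Its vertex $\xi^k$ is uniform on level $k$, and its edge $(\xi^k,\xi^{k+2})$ is uniform among the edges between these two levels.

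We need two standard binomial estimates. For levels $k\ge0$ and even $j\ge0$,
\begin{gather}
T(k+j)\le T(k)e^{-jk/n},\label{eq:ratio}\\
\frac{c}{1+k/\sqrt n}\,e^{-nI(k/n)}\le T(k)\le e^{-nI(k/n)}.\label{eq:rate}
\end{gather}
The first follows from $\Pr(R=k+2)/\Pr(R=k)=(n-k)/(n+k+2)$. The upper bound in \eqref{eq:rate} is Chernoff's. For the lower bound, combine Stirling's formula with $\E[R;R\ge k]=\frac{n+k}2\Pr(R=k)$ and with $\E[R\mid R\ge k]\le k+C\sqrt n$, which follows from \eqref{eq:ratio}.

Let $A^+$ consist of the points of $A$ and their neighbours. Harper's theorem \cite{Harper} states that, among sets of a given size, $|A^+|$ is minimized by some set $B$ with $\{R>m\}\subset B\subset\{R\ge m\}$ for a level $m$. We use it in the following normalized form.

\begin{lemma}\label{lem:harper}
For every set $A$ and every level $k>-n$,
\begin{equation}\label{eq:harper}
\Pr(A^+)/T(k-2)\ge\min\{1,\Pr(A)/T(k)\}.
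\end{equation}
Consequently, for a real $1$-Lipschitz function $f$ and a level $k$:
\begin{enumerate}
\item[(a)] if $\Pr(f\ge k)\ge T(k)$, then $f$ stochastically dominates $\min(R,k)$;
\item[(b)] if $\Pr(f\ge y)<T(k)$, then $\Pr(f\ge y+j)\le\Pr(f\ge y)\,T(k+j)/T(k)$ for all even $j\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $0<\Pr(A)\le T(k)$ and that $A$ consists of $\{R>m\}$ and a fraction $\theta>0$ of level $m\ge k$. By double counting, $A^+$ contains at least a fraction $\theta$ of level $m-2$. It also contains $\{R\ge m\}$. Thus
\[
\Pr(A)=(1-\theta)T(m+2)+\theta T(m),\qquad \Pr(A^+)\ge(1-\theta)T(m)+\theta T(m-2).
\]
Since $T$ is log-concave on the levels, \eqref{eq:harper} follows. Iterating it with $\{f\ge y\}^+\subset\{f\ge y-2\}$ gives (a), and gives (b) for $k+j\le n$. At $k+j=n$ the bound in (b) is less than $2^{-n}$, so the event is empty from then on.
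\end{proof}

For a $1$-Lipschitz $F$ with $\E F=0$, put
\[
\Sigma=\E\,F\otimes F,\qquad D=n-\|\Sigma\|_{\mathrm{op}},\qquad v_i=\E\,\partial_iF.
\]
By \eqref{eq:energy}, $\operatorname{tr}\Sigma=\E\|F\|^2\le n$, so $D\ge0$.

\begin{lemma}\label{lem:fourth}
If $n\ge3$, then $\E\|F\|^4\le\E R^4-nD/3$.
\end{lemma}

\begin{proof}
Let $b=n-\sum_i\|v_i\|^2$, and give tensors the Hilbert--Schmidt norm. The Walsh expansion of $F\otimes F$ shows that
\[
\E\|F\|^4\le\operatorname{tr}\Sigma^2+\tfrac12\En(F\otimes F)+\tfrac12\sum_i\|\E\,\partial_i(F\otimes F)\|^2 .
\]
The first term is at most $n(n-D)$. Since $\partial_i(F\otimes F)=\E_iF\otimes\partial_iF+\partial_iF\otimes\E_iF$, the second is at most
\[
2\sum_i\E\|\E_iF\|^2=2\big(n\E\|F\|^2-\En(F)\big)\le2n(n-1).
\]
In the third we may replace $\partial_iF$ by $\partial_iF-v_i$, because $\E F=0$. By Cauchy--Schwarz it is then at most $2nb$. As $\E R^4=3n^2-2n$, we get
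\begin{equation}\label{eq:four1}
\E\|F\|^4\le\E R^4-nD+2nb.
\end{equation}

Next, reveal the coordinates in a random order, and let $(M_k)$ be the Doob martingale of $F$. Its increments are conditionally symmetric with norm at most $1$, so $\E\|M_{k+1}\|^4\le\E\|M_k\|^4+6\E\|M_k\|^2+1$. By \eqref{eq:energy}, $\sum_{|S|\ge2}\|\hat F(S)\|^2\le b/2$. Hence
\[
\E\|M_k\|^2\le\frac kn(n-b)+\frac{k^2}{n^2}\cdot\frac b2\le k-\frac{kb}{2n}.
\]
Summing gives $\E\|F\|^4\le\E R^4-\frac32(n-1)b\le\E R^4-nb$. Add twice this inequality to \eqref{eq:four1}.
\end{proof}

The next identity is the usual summation by parts for the binomial law, as in Stein's method. Put $R^{(i)}=R-\xi_i$ and $p_m=\Pr(R^{(i)}=m)$.

\begin{lemma}\label{lem:parts}
For an odd function $g$, let $\tau_g(m)=2\E[g(R);R>m]/(np_m)$. Then, for every $f$ on the cube,
\[
\E[g(R)f]=\sum_i\E[\tau_g(R^{(i)})\,\partial_if].
\]
\end{lemma}

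\begin{proof}
The right side is $\E[f\sum_i\xi_i\tau_g(R-\xi_i)]$. On $R=k$ the inner sum is $\frac{n+k}2\tau_g(k-1)-\frac{n-k}2\tau_g(k+1)$, where a term with zero coefficient is omitted. This equals $g(k)$, because $np_{k\mp1}=(n\pm k)\Pr(R=k)$ and $\E g(R)=0$.
\end{proof}

\medskip
For the rest of the section, fix a sequence of triples $(n,x,F)$ as in Theorem~\ref{thm:rigid}, satisfying (i) or (ii), with
\[
t:=x/\sqrt n\to\infty .
\]
Then $n\to\infty$, since $x\le n$. It suffices to prove the conclusion of the theorem for all late terms of every such sequence. All asymptotic notation refers to this sequence, and finitely many terms may be discarded. Put $\varepsilon=t^4T(x)$, so that $\varepsilon\to0$.

\begin{lemma}\label{lem:rough}
We have $D=o(n)$.
\end{lemma}

\begin{proof}
Otherwise $D\ge2\delta n$ along a subsequence, for a fixed $\delta\in(0,1/2]$. Fix a large $K$ and then a small $\theta>0$. Put $m=\lfloor\theta n\rfloor$ and $\lambda^2=K/(\theta n)$. By \eqref{eq:heavy} with $\cc=0$, Lemma~\ref{lem:harper}(a) and the central limit theorem,
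\[
\E\cosh(\lambda\|F\|)\ge(\tfrac12-o(1))e^{K/(2\theta)}.
\]
By \cite[Lemma 6]{JS}, for $v,y\in H$ with $\|y\|\le1$ we have
\begin{equation}\label{eq:cosh}
\E\cosh(\lambda\|v+\xi_1y\|)\le\cosh\lambda\,\cosh(\lambda\|v\|).
\end{equation}
For a set $J$ of $m$ coordinates, let $M=\E[F\mid\xi_i,\ i\in J]$. Applying \eqref{eq:cosh} to the other $n-m$ steps of the Doob martingale gives
\begin{equation}\label{eq:Mlarge}
\E\cosh(\lambda\|M\|)\ge(\tfrac12-o(1))e^{K/2}.
\end{equation}

Let $L=\sum_{i\in J}\xi_iv_i$ and $\Sigma_J=\sum_{i\in J}v_i\otimes v_i$. For uniformly random $J$, the average of $\E\|M-L\|^2$ is at most $\theta^2n$. The average of $\|\Sigma_J-\frac mn\sum_{i\le n}v_i\otimes v_i\|_{\mathrm{HS}}^2$ is at most $m$. Also $\sum_{i\le n}v_i\otimes v_i\le\Sigma$. We can therefore fix $J$ with
\[
\E\|M-L\|^2\le3\theta^2n,\qquad\|\Sigma_J\|_{\mathrm{op}}\le(1-2\delta)m+\sqrt{3m}.
\]
By \eqref{eq:cosh} with $2\lambda$, both $\cosh(\lambda\|M\|)$ and $\cosh(\lambda\|L\|)$ have $L^2$ norm at most $e^K$. Their means thus differ by at most $2e^K\sqrt{3K\theta}$, which is at most $1$ for small $\theta$.

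Put $s=1/((1-\delta)m)$, and let $Y$ be an independent standard normal vector in $H$. Then
\[
\E e^{s\|L\|^2/2}=\E e^{\sqrt s\ip YL}\le\E e^{s\ip Y{\Sigma_JY}/2}=\det(1-s\Sigma_J)^{-1/2}\le C_\delta,
\]
because $s\Sigma_J$ has norm at most $1-\delta/2$ and trace at most $2$. Since $\lambda\|L\|\le\lambda^2/(2s)+s\|L\|^2/2$, we obtain $\E\cosh(\lambda\|M\|)\le1+C_\delta e^{(1-\delta)K/2}$. For large $K$ this contradicts \eqref{eq:Mlarge}.
\end{proof}

Let $\ee_0$ be a unit eigenvector for the largest eigenvalue of $\Sigma$, and put $a=\ip F{\ee_0}$. Change the signs of the coordinates so that $\ip{v_i}{\ee_0}\ge0$ for all $i$. This determines $z$, which from now on is $(1,\dots,1)$. We have $n-D=\E a^2\le\frac12\En(a)+\frac12\sum_i\ip{v_i}{\ee_0}^2$. Hence
\begin{equation}\label{eq:near}
\sum_i(1-\ip{v_i}{\ee_0})\le2D,\qquad\E\|F-R\ee_0\|^2\le4D.
\end{equation}

\begin{lemma}\label{lem:strong}
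We have $D\le C\varepsilon n$.
\end{lemma}

\begin{proof}
The function $w=\|F-a\ee_0\|$ is $1$-Lipschitz, and $\E w^2\le D=o(n)$. We first show that
\begin{equation}\label{eq:w4}
\E w^4=o(nD).
\end{equation}
Fix $\eta>0$ and put $y=\eta\sqrt n$. Then $\Pr(w\ge y)\to0$. Apply Lemma~\ref{lem:harper}(b) with the least level $k\ge\sqrt n/\eta$. By \eqref{eq:ratio} it gives $\Pr(w\ge y+j)\le\Pr(w\ge y)e^{-j/y}$ for even $j\ge0$. Therefore $\E w^4\le y^2\E w^2+Cy^4\Pr(w\ge y)\le C\eta^2nD$, which proves \eqref{eq:w4}.

For $|\mu|\le\sqrt n$ consider the $1$-Lipschitz functions
\[
f_\pm=\big((a-\mu)_\pm^2+w^2\big)^{1/2}.
\]
Their maximum is $\|F-\mu\ee_0\|$ and their minimum is $w$. Let $\mathcal M_\pm$ be the closed set of those $\mu$ for which $\Pr(f_\pm\ge x)\ge T(x)$. Put $D'=D+\varepsilon n=o(n)$.

If $\mu\in\mathcal M_+$, then Lemma~\ref{lem:harper}(a) and \eqref{eq:ratio} give $\E f_+^2\ge n/2-C\varepsilon n$. On the other hand, $\E\Psi(a)\le\E\Psi(R)$ for every convex $\Psi$, as one sees by replacing the Doob increments of $a$ by signs, starting from the last. For $\mu\ge0$ this yields
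\[
\E f_+^2\le\E(R-\mu)_+^2+D\le n/2-c\mu\sqrt n+D.
\]
So $\mu\le CD'/\sqrt n$ on $\mathcal M_+$. Likewise $\mu\ge-CD'/\sqrt n$ on $\mathcal M_-$.

In case (i) the sets $\mathcal M_\pm$ cover $[-\sqrt n,\sqrt n]$, and neither is the whole interval. By connectedness they intersect. In case (ii) both contain $0$. Take $\mu\in\mathcal M_+\cap\mathcal M_-$, so that $|\mu|\le CD'/\sqrt n$. Lemma~\ref{lem:harper}(a) and \eqref{eq:ratio} now give
\begin{equation}\label{eq:twocaps}
\E\|F-\mu\ee_0\|^4+\E w^4=\E f_+^4+\E f_-^4\ge\E\min(|R|,x)^4\ge\E R^4-C\varepsilon n^2.
\end{equation}
Since $\E R^3=0$ and $\E\|F\|^4\le3n^2$, \eqref{eq:near} implies $\E[a\|F\|^2]=o(n^{3/2})$. Hence, by Lemma~\ref{lem:fourth},
\[
\E\|F-\mu\ee_0\|^4\le\E\|F\|^4-4\mu\E[a\|F\|^2]+7\mu^2n\le\E R^4-nD/3+o(nD').
\]
Together with \eqref{eq:w4} and \eqref{eq:twocaps}, this proves the lemma.
\end{proof}

We next measure the defect of $F$ on the slab $|R|\le x$ alone. Let $\rho$ be the indicator of the slab. Let $\kappa_i=\tau_g(R^{(i)})$ for $g(R)=\rho R$. Since $\E[R;R>m]=np_m/2$ for the possible values $m$ of $R^{(i)}$, we have $\tau_g(m)=(1-p_{x+1}/p_m)_+$. Therefore
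\begin{equation}\label{eq:kappa}
0\le\kappa_i\le\rho,\qquad\kappa_i=1-o(1)\quad\text{uniformly on }|R^{(i)}|\le x/2+1.
\end{equation}
By \eqref{eq:near}, $\E[\rho RF]=n(\ee_0+o(1))$. Let $\ee$ be the unit vector in this direction, and define
\begin{gather*}
\cc_0=\E[F\mid\rho=1],\qquad N=F-\cc_0-R\ee,\qquad V=\E[\rho\|N\|^2],\\
d_i=1-\ip{\partial_iF}{\ee},\qquad\Delta=\sum_i\E[\kappa_id_i].
\end{gather*}
Since $\E F=0$, $\E\|F\|^2\le n$ and $\E\rho\to1$, we have $\|\cc_0\|=o(\sqrt n)$. From $\|\partial_iF\|\le1$ and $\|\ee-\ee_0\|=o(1)$ we get
\begin{equation}\label{eq:di}
\ip{\partial_iN}{\ee}=-d_i\le0,\qquad\|\partial_iN\|^2\le2d_i,\qquad\max_i\E d_i\le1+o(1).
\end{equation}
By Lemma~\ref{lem:parts}, $\Delta=\E[\rho R^2]-\ip{\E[\rho RF]}{\ee}$. This does not decrease when $\ee$ is replaced by $\ee_0$. Using \eqref{eq:near}, we conclude that
\begin{equation}\label{eq:Delta}
\E[\rho N]=0,\qquad\E[\rho RN]=-\Delta\ee,\qquad0\le\Delta\le2D\le C\varepsilon n.
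\end{equation}

Let $\chi$ be the function of $|R|$ that equals $1$ on $[0,x/4]$, equals $0$ on $[x/2,\infty)$, and is linear in between. Put $U=\chi N$ and $\chi_i=\E_i\chi$. By \eqref{eq:kappa}, $\chi_i\le(1+o(1))\kappa_i$.

\begin{lemma}\label{lem:slab}
We have $V\le C\Delta$, and $\E[\|N\|^2\mid R=j]\le C\Delta$ for levels $|j|\le2$. Moreover,
\[
\E\|U\|^2=V+o(\Delta),\qquad\En(U)\le(2+o(1))\Delta,
\]
and each of $\|\E U\|^2$, $\ \|\E[RU]\|^2/n$ and $\sum_i\E\|\partial_iU-\chi_i\partial_iN\|^2$ is $o(\Delta)$.
\end{lemma}

\begin{proof}
Let $W=\E[\rho R^2\|N\|^2]/n$. Apply Lemma~\ref{lem:parts} to $f=R\|N\|^2$, for which
\[
\partial_if=\E_i\|N\|^2+2R^{(i)}\ip{\E_iN}{\partial_iN}.
\]
By Cauchy--Schwarz, \eqref{eq:kappa} and \eqref{eq:di}, we get $W\le V+4\sqrt{(W+V/n)\Delta}$. Hence $W\le C(V+\Delta)$, and
\[
0\le V-\E\|U\|^2\le16W/t^2=o(V+\Delta).
\]
Next, $\partial_iU-\chi_i\partial_iN=\partial_i\chi\,\E_iN$, where $|\partial_i\chi|\le4\rho/x$. The mean squares of these terms sum to at most $16V/t^2$. Also $\sum_i\E\|\chi_i\partial_iN\|^2\le(2+o(1))\Delta$. Thus $\En(U)\le2\Delta+o(V+\Delta)$.

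The function $\rho-\chi$ vanishes on $|R|\le x/4$. So \eqref{eq:Delta} and Cauchy--Schwarz give $\|\E U\|^2=o(V)$ and $\|\E[RU]\|\le\Delta+o(\sqrt{nV})$. Now \eqref{eq:energy}, applied to $U$, yields $V\le2\Delta+o(V+\Delta)$. Hence $V\le C\Delta$, and all claims about $U$ follow.

Finally, let $0\le j\le2\le m\le\sqrt n$ be levels; negative $j$ is treated symmetrically. Along the random chain,
\[
\E\|N(\xi^j)\|^2\le2\E\|N(\xi^m)\|^2+C\sqrt n\sum_{0\le k<\sqrt n}\frac1n\sum_i\E\big[\|\partial_iN\|^2\mid R^{(i)}=k+1\big],
\]
where $k$ runs over levels. Here $p_{k+1}\ge c/\sqrt n$ and $\kappa_i\ge1/2$, so the last term is at most $C\Delta$. The average of $\E\|N(\xi^m)\|^2$ over $m$ is at most $CV$.
\end{proof}

The next lemma says that cutting the cube at its equator costs only $o(\Delta)$. Call $\phi$ a \emph{test function} if it is nondecreasing on $[0,\infty)$, constant on $[x,\infty)$, and satisfies $0\le\phi(r)\le r^2$.

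\begin{lemma}\label{lem:descent}
Let $\mu^2\le\Delta$ and $h=\|F-\cc_0-\mu\ee\|$. If $\Pr(h\ge x,\ R\ge0)\ge T(x)$, then
\[
\E[\phi(h)-\phi(|R|);\,R>0]\ge-o(\Delta),
\]
uniformly in $\mu$ and in the test function $\phi$. The same holds with $-R$ in place of $R$.
\end{lemma}

\begin{proof}
The two statements are symmetric, so we prove the first. For positive levels $s$ put
\[
q(s)=\Pr(h\ge s,\ R>0)/T(s),\qquad b_s=\Pr(h\ge s,\ 0\le R\le2).
\]
By assumption, $q(x)\ge1-b_x/T(x)$. We have $\{h\ge s,\ R>2\}^+\subset\{h\ge s-2,\ R>0\}$. So for $s\ge3$, \eqref{eq:harper} gives $q(s-2)\ge\min\{1,q(s)-b_s/T(s)\}$. By induction,
\[
1-q(s)\le2\sum_{\max(s,3)\le r\le x}b_r/T(r)\qquad(0<s\le x),
\]
where sums run over levels. Multiply by $(\phi(s)-\phi((s-2)_+))T(s)$ and sum over $s$. Since $\E\phi(\min(|R|,r))\le\min(r^2,n)$, we obtain
\begin{equation}\label{eq:cost}
\E[\phi(R)-\phi(h);R>0]\le2\sum_{3\le r\le x}\min(r^2,n)\,\frac{b_r}{T(r)}.
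\end{equation}

Let $Z=h-|R|$. Then $|Z|\le\|N\|+|\mu|$, and $Z/2$ is $1$-Lipschitz. Fix $0<\eta\le1/100$ and put $y=\eta\sqrt n$.

\emph{Terms with $r<100y$.} Here $T(r)\ge c$. On the event defining $b_r$ we have $Z\ge r/2$, because $r\ge3$ has the parity of $R$. By Lemma~\ref{lem:slab},
\[
r^2b_r\le4\E[Z^2;0\le R\le2]\le C\Delta/\sqrt n.
\]
These terms contribute at most $C\eta\Delta$ to \eqref{eq:cost}.

\emph{Terms with $r\ge100y$.} Along the random chain, $Z$ does not increase as one moves away from the equator. Hence $\Pr(Z\ge y\mid|R|=m)$ is nonincreasing in $m$, and
\begin{equation}\label{eq:Zsmall}
\Pr(Z\ge y)\le\Pr(Z\ge y\mid\rho=1)\le C_\eta\Delta/n\le C_\eta t^4T(x).
\end{equation}
Choose a level $k\in[0.94x,0.95x]$. By \eqref{eq:ratio}, $T(x)\le e^{-0.04t^2}T(k)$, so $\Pr(Z\ge y)<T(k)$.

If $h\ge r$ at a vertex of the chain with $0\le R\le2$, then $Z\ge r-2y$ at all its vertices with $2\le R\le y$. Therefore $b_r\le C_\eta n^{-1/2}\Pr(Z\ge r-2y)$. Choose an even $j\in[0.47r,0.48r]$, so that $r-2y\ge y+2j$. Lemma~\ref{lem:harper}(b), applied to $Z/2$, gives
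\[
\frac{b_r}{T(r)}\le\frac{C_\eta}{\sqrt n}\,\Pr(Z\ge y)\,\frac{T(k+j)}{T(k)T(r)}.
\]
The last fraction is zero if $k+j>n$. Otherwise we use $r\le x$ to get
\[
(k+j)^2-k^2-r^2\ge xr/10,\qquad(k+j)^{2l}-k^{2l}\ge(1.41^{2l}-0.94^{2l})r^{2l}\ge r^{2l}
\]
for all $l\ge1$. The power series of $I$ and \eqref{eq:rate} then bound the fraction by $Ct^2e^{-xr/(20n)}$. Summing over $r\ge100y$ and using \eqref{eq:Zsmall}, we see that these terms contribute at most $C_\eta t^2e^{-5\eta t}\Delta=o(\Delta)$.

Since $\eta$ can be arbitrarily small, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
If $\Delta=0$, then $V=0$ by Lemma~\ref{lem:slab}, which is the required conclusion. We assume that $\Delta>0$ along a subsequence and derive a contradiction.

\emph{Step 1: choosing the centre.} With $h$ as in Lemma~\ref{lem:descent}, let $\mathcal N_\pm$ be the closed set of $\mu\in[-\sqrt\Delta,\sqrt\Delta]$ for which $\Pr(h\ge x,\ \pm R\ge0)\ge T(x)$. The test function $\phi_0(r)=\min(r,x)^2$ satisfies
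\begin{equation}\label{eq:quad}
\phi_0(h)-\phi_0(|R|)\le\rho\,(h^2-R^2)=\rho\big(2R\ip N\ee-2R\mu+\|N-\mu\ee\|^2\big).
\end{equation}
By \eqref{eq:di} and the random chain, $\E[\ip N\ee\mid R=k]$ is nonincreasing in $k$. Its mean on the slab is zero. Chebyshev's association inequality therefore gives $\E[\rho R_+\ip N\ee]\le0$. For $\mu\in\mathcal N_+$, Lemma~\ref{lem:descent} and \eqref{eq:quad} now imply
\[
-o(\Delta)\le-2\mu\E[\rho R_+]+C\Delta.
\]
So $\mu\le C\Delta/\sqrt n=o(\sqrt\Delta)$ on $\mathcal N_+$. Symmetrically, $\mu\ge-o(\sqrt\Delta)$ on $\mathcal N_-$.

In case (i) the sets $\mathcal N_\pm$ cover the interval and neither is all of it, so they intersect. In case (ii) we have $\cc_0=0$, and both sets contain $0$. Fix $\mu$ in the intersection. Then $\mu^2=o(\Delta)$, and
\begin{equation}\label{eq:lower}
\E\phi(h)-\E\phi(|R|)\ge-o(\Delta)\qquad\text{for every test function }\phi.
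\end{equation}

\emph{Step 2: the defect is almost linear.} By \eqref{eq:Delta}, the right side of \eqref{eq:quad} has mean $-2\Delta+V+o(\Delta)$. So \eqref{eq:lower} gives $V\ge(2-o(1))\Delta$. By Lemma~\ref{lem:slab} and \eqref{eq:energy}, both $\E\|U\|^2$ and $\En(U)$ equal $(2+o(1))\Delta$.

Let $\Lambda=\sum_i\xi_iu_i$, with $u_i=\E\,\partial_iU$, be the linear part of $U$. The Walsh expansion and Lemma~\ref{lem:slab} give
\begin{equation}\label{eq:linear}
\begin{gathered}
\E\|U-\mu\ee-\Lambda\|^2=o(\Delta),\qquad\sum_i\E\|\partial_iU-u_i\|^2=o(\Delta),\\
\sum_i\|u_i\|^2=(2+o(1))\Delta,\qquad\Big\|\sum_iu_i\Big\|^2=o(n\Delta).
\end{gathered}
\end{equation}
By Lemma~\ref{lem:slab} and \eqref{eq:di},
\[
\sum_i\ip{u_i}\ee^2=\sum_i(\E[\chi_id_i])^2+o(\Delta)\le(1+o(1))\Delta.
\]
Writing $v^\perp$ for the component of $v$ orthogonal to $\ee$, we conclude that
\begin{equation}\label{eq:perp}
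\sum_i\|u_i^\perp\|^2\ge(1-o(1))\Delta.
\end{equation}

\emph{Step 3: a second test function.} Fix a smooth even function $\psi$ that is $0$ on $[0,1]$, nondecreasing on $[1,2]$, and $1$ on $[2,\infty)$. Then $\phi(r)=n\psi(r/\sqrt n)$ is a test function. Put
\[
\alpha=\E[G\psi'(G)]=\E\psi''(G),\qquad\beta=\E[\psi'(G)/G].
\]
We have $\alpha>\beta$, because $\psi'$ vanishes on $[-1,1]$. By the central limit theorem, $\E[R\phi'(R)]/n$ and $\E\phi''(R)$ tend to $\alpha$, and $\E[\phi'(R)/R]$ tends to $\beta$.

The map $v\mapsto\phi(\|v\|)$ has second derivative bounded by $C$ and third derivative bounded by $C/\sqrt n$, in any dimension. With $X=U-\mu\ee$ we therefore have
\begin{multline}\label{eq:taylor}
\phi(h)-\phi(R)\le\phi'(R)\ip X\ee+\frac{\phi''(R)}2\ip X\ee^2+\frac{\phi'(R)}{2R}\|X^\perp\|^2\\
+C\min\big(\|X\|^2,\|X\|^3/\sqrt n\big).
\end{multline}
For $|R|\le2\sqrt n$ this is Taylor's formula, as $h=\|R\ee+X\|$ there. Elsewhere the left side is nonpositive and $\phi'(R)=\phi''(R)=0$. We estimate the mean of each term.

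The remainder is at most $C\|X-\Lambda\|^2+C\|\Lambda\|^3/\sqrt n$. Its mean is $o(\Delta)$, by \eqref{eq:linear}, the bound $\E\|\Lambda\|^4\le3(\sum_i\|u_i\|^2)^2$, and $\Delta=o(n)$.

In the two quadratic terms we may replace $X$ by $\Lambda$ at a cost of $o(\Delta)$. For a bounded function $g$ and $i\ne j$,
\[
\E[g(R)\xi_i\xi_j]=\frac{\E[g(R)(R^2-n)]}{n(n-1)}=O(1/n).
\]
By the second line of \eqref{eq:linear}, the off-diagonal terms thus total $o(\Delta)$. So the quadratic terms have mean
\[
\frac\alpha2\sum_i\ip{u_i}\ee^2+\frac\beta2\sum_i\|u_i^\perp\|^2+o(\Delta).
\]

For the linear term, apply Lemma~\ref{lem:parts} with $g=\phi'$, and write $\tau_i=\tau_g(R^{(i)})$. Then $0\le\tau_i\le C$, and $\tau_i$ vanishes unless $|R^{(i)}|\le2\sqrt n$, where $\partial_iU=\partial_iN$. Taking $f=R$ in that lemma shows that $\E\tau_i\to\alpha$. By \eqref{eq:di} and \eqref{eq:linear},
\[
\E[\phi'(R)\ip X\ee]=-\sum_i\E[\tau_id_i]\le-\frac12\sum_i\E[\tau_i\|\partial_iU\|^2]=-\frac\alpha2\sum_i\|u_i\|^2+o(\Delta).
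\]

Adding these estimates gives
\[
\E\phi(h)-\E\phi(|R|)\le-\frac{\alpha-\beta}2\sum_i\|u_i^\perp\|^2+o(\Delta).
\]
By \eqref{eq:perp}, this contradicts \eqref{eq:lower}.
\end{proof}

\section{Proofs}

We take $C_0$ from Theorem~\ref{thm:rigid}. A level $x\ge C_0\sqrt n$ exists only if $n\ge4$.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Assume that $\E F=0$. If no suitable centre exists, then case (i) of Theorem~\ref{thm:rigid} holds. With $z,\ee,\cc_0$ from that theorem, put $\cc=\cc_0+\ee$. Then $\|\cc\|\le\sqrt n$, and $\|F(\omega)-\cc\|\le x-1$ whenever $-x<\ip z\omega\le x$. Hence
\[
\Pr(\|F-\cc\|\ge x)\le T(x)+T(x+2)<2T(x),
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:odd}]
Suppose that $\Pr(\|F\|\ge x)\ge2T(x)$. Then case (ii) of Theorem~\ref{thm:rigid} holds, and oddness forces $\cc_0=0$. Thus $F$ has the stated form. In particular, $\|F(\omega)\|\ge x$ implies $|\ip z\omega|\ge x$, so $\Pr(\|F\|\ge x)=2T(x)$.
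\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
For large $m$ put $n_i=\lceil a_i^2m\rceil$ and $n=\sum_in_i$, so that $n/m\to1$. Split $n$ signs into blocks of sizes $n_i$. Let $Y_m\in\R^d$ have as its $i$th coordinate the sum of block $i$ divided by $\sqrt{n_i}$. Then $\sqrt m\,\Phi(Y_m)$ is $1$-Lipschitz on the cube.

Let $x_m$ be the least level that is at least $t\sqrt n$. Theorem~\ref{thm:general} gives a bounded sequence $(\cc_m)$ with
\[
\Pr\big(\|\Phi(Y_m)-\cc_m\|\ge x_m/\sqrt m\big)\le\Pr(|R_n|\ge x_m)\longrightarrow\Pr(|G|>t).
\]
For odd $\Phi$, Theorem~\ref{thm:odd} allows $\cc_m=0$. Pass to a subsequence along which $\cc_m$ converges weakly to some $\cc$, and couple the vectors so that $Y_m\to Y$ almost surely. Then $\|\Phi(Y)-\cc\|\le\liminf\|\Phi(Y_m)-\cc_m\|$, and Fatou's lemma completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BJ} M.~Barchiesi and V.~Julin, \emph{Symmetry of minimizers of a Gaussian isoperimetric problem}, Probab. Theory Related Fields \textbf{177} (2020), 217--256.

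\bibitem{Dz} D.~Dzindzalieta, \emph{Random walks maximizing the probability to visit an interval}, arXiv:1305.6735.

\bibitem{DJS} D.~Dzindzalieta, T.~Ju\v{s}kevi\v{c}ius and M.~\v{S}ileikis, \emph{Optimal probability inequalities for random walks related to problems in extremal combinatorics}, SIAM J. Discrete Math. \textbf{26} (2012), 828--837.

\bibitem{EL} D.~Ellis and I.~Leader, \emph{An isoperimetric inequality for antipodal subsets of the discrete cube}, arXiv:1609.04270.

\bibitem{Enflo} P.~Enflo, \emph{On the nonexistence of uniform homeomorphisms between $L_p$-spaces}, Ark. Mat. \textbf{8} (1969), 103--105.

\bibitem{Gromov} M.~Gromov, \emph{Isoperimetry of waists and concentration of maps}, Geom. Funct. Anal. \textbf{13} (2003), 178--215.

\bibitem{Harper} L.~H.~Harper, \emph{Optimal numberings and isoperimetric problems on graphs}, J. Combin. Theory \textbf{1} (1966), 385--393.

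\bibitem{JS} T.~Ju\v{s}kevi\v{c}ius and M.~\v{S}ileikis, \emph{Concentration inequalities for vector-valued martingales}, arXiv:2610.31449.

\bibitem{KS} O.~Kallenberg and R.~Sztencel, \emph{Some dimension-free features of vector-valued martingales}, Probab. Theory Related Fields \textbf{88} (1991), 215--247.

\bibitem{Pinelis} I.~Pinelis, \emph{Optimum bounds for the distributions of martingales in Banach spaces}, Ann. Probab. \textbf{22} (1994), 1679--1706.

\bibitem{SB} G.~J.~Sz\'ekely and N.~K.~Bakirov, \emph{Extremal probabilities for Gaussian quadratic forms}, Probab. Theory Related Fields \textbf{126} (2003), 184--202.

\end{thebibliography}

\end{document}
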